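# Minimax rates for a discretely observed parabolic SPDE with space-dependent volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear parabolic SPDE on an interval, started at zero, is observed at $n$ equidistant times and at $m\to\infty$ interior points with comparable spacings, where $m=\mathcal O(n^\rho)$ and $\rho<1/2$. For a volatility that depends only on time, Bibinger and Trabs estimate the integrated volatility and a curvature parameter with error of order $(mn)^{-1/2}$. We determine how far this extends to volatilities that are $\beta$-Hölder in space, deterministic, bounded above and away from zero, and Hölder in time of order at least $(1+\rho)/2$. For a smoothly weighted integral of the noise intensity, the minimax error has order $(mn)^{-1/2}+m^{-\max(\beta,3/2)}$, whether or not the coefficients are known. For the curvature it has order $m^{-1/2}$, whatever the value of $\beta$. The errors $m^{-3/2}$ and $m^{-1/2}$ require no regularity: we attain them for every predictable volatility field that is bounded above and away from zero.

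*Keywords:* high-frequency data, stochastic partial differential equation, integrated volatility, minimax lower bound.
*MSC:* 62M40, 60H15, 62C20.

## 1 Introduction

### 1.1 Overview

Squared time increments of a parabolic SPDE respond almost only to the noise that enters next to the point of measurement. This is harmless if the noise has the same strength everywhere. We ask what can be estimated if it does not.

Consider, for $(t,y)\in[0,1]^2$,
$$
dX_t(y)=\big(\vartheta_2\partial_y^2X_t(y)+\vartheta_1\partial_yX_t(y)+\vartheta_0X_t(y)\big)dt+\sigma_t(y)\,dB_t(y),\tag{1}
$$
with $X_0=0$ and $X_t(0)=X_t(1)=0$. As in Bibinger and Trabs (2020), $B$ is a cylindrical Brownian motion in $L^2([0,1],e^{\varkappa y}dy)$, where $\varkappa=\vartheta_1/\vartheta_2$ is the curvature parameter. The solution is recorded at $n$ times by $m$ sensors, with $m=\mathcal O(n^\rho)$ and $\rho<1/2$. For $\sigma_t(y)=\sigma_t$, Bibinger and Trabs prove central limit theorems with rate $\sqrt{mn}$ for $\varkappa$ and for $\vartheta_2^{-1/2}\int_0^1\sigma_t^2dt$.

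We let $\sigma$ depend on $y$. For a smooth weight $\varphi\ge0$ supported inside the range of the sensors, the targets are $\varkappa$ and
$$
IV_0=\frac1{\sqrt{\vartheta_2}}\iint\varphi(y)\sigma_t^2(y)\,dy\,dt,\qquad
J=\frac1{\sqrt{\vartheta_2}}\iint\varphi(y)e^{-\varkappa y}\sigma_t^2(y)\,dy\,dt .
$$
The first extends the parameter of Bibinger and Trabs. The second integrates $e^{-\varkappa y}\sigma^2$, the intensity of the forcing relative to standard white noise, which is what realized volatilities measure.

Let $m\to\infty$ with comparable sensor spacings. Let $\sigma^2$ be deterministic, bounded above and away from zero, $\beta$-Hölder in space, and Hölder in time of order at least $(1+\rho)/2$. We prove that the minimax errors have the following orders.

| Target | Coefficients $\vartheta$ | Minimax error |
|---|---|---|
| $J$ | known or unknown | $(mn)^{-1/2}+m^{-\max(\beta,3/2)}$ |
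| $IV_0$ | known | $(mn)^{-1/2}+m^{-\max(\beta,3/2)}$ |
| $IV_0$ and $\varkappa$ | unknown | $m^{-1/2}$ |

Thus the rate $\sqrt{mn}$ survives for $J$ if and only if $n=\mathcal O(m^{2\beta-1})$. For $(IV_0,\varkappa)$ with unknown coefficients it survives for no $\beta$.

On the other hand, the loss stops at $\beta=3/2$. Knowing $\sigma$ exactly at all sensors would leave a quadrature error of order $m^{-\beta}$, and would not even give consistency for a merely measurable volatility. The data nevertheless determine $J$ up to $m^{-3/2}$, because the correlations between neighbouring sensors reveal how much noise enters between them.

### 1.2 Literature

For constant volatility, power variations were also studied by Cialenco and Huang (2020), and Bibinger and Bossert (2023) reduced the asymptotic variance of the curvature estimator. Hildebrandt and Trabs (2021) showed that a constant $\sigma^2$ and $\vartheta_2$ can be estimated jointly with rate $m^{3/2}\wedge n^{3/4}$, and gave lower bounds. In our regime this is $m^{3/2}$. Theorem 4.1 retains that rate for $\vartheta_2$ when the constant is replaced by an unknown predictable field, bounded above and away from zero.

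The closest work with space-dependent volatility is Chong (2020), who estimates time integrals of powers of $\sigma$ at finitely many sensors. His law of large numbers assumes mean-square continuity of $\sigma$, and his central limit theorem assumes two spatial derivatives. The volatility between the sensors is not estimated. Petersson and Schroers (2025) estimate covariance kernels of spatially coloured noise, whereas the noise in (1) is white.

A different line of work observes local spatial averages of the solution and its derivatives. There, Altmeyer, Tiepner and Wahl (2024) obtain optimal rates for diffusivity and transport, which become $m^{3/2}$ and $m^{1/2}$ for $m$ windows of width $1/m$. Their lower bounds use reproducing kernel Hilbert spaces, as do ours. Janák and Reiß (2024) allow multiplicative noise. Point sensors do not supply such averages. To our knowledge, neither the rates in the table nor a consistent estimator of $J$ without spatial regularity were available in the present sampling regime.

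### 1.3 Methodology

A linear statistic of the data is a stochastic integral of a function that solves the backward heat equation away from the sensors. We show that, up to a sampling error, these functions contain a partition of unity on boxes of size $m^{-2}\times m^{-1}$. Multiplying the statistic of one box by the sum over the surrounding boxes estimates the volatility in that box almost without bias. There are of order $m^3$ boxes, which explains the rate.

The partition is built from the series of Tychonoff (1935), used for boundary control by Laroche, Martin and Rouchon (2000). Summing neighbouring products with constant weights follows the idea of flat-top lag windows (Politis and Romano, 1995). Unknown coefficients are handled by the method of moments with lagged instruments.

The lower bounds use the same description of linear statistics. By interior regularity, only order $m^3$ degrees of freedom reach the middle of the gaps between sensors, however large $n$ is.

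### 1.4 Applications

Two of the examples in Bibinger and Trabs (2020) lead naturally to (1). In the cable equation, synaptic input need not be uniform along the nerve. In the term structure model, volatility may depend on time to maturity. Theorems 3.2 and 4.1 also cover multiplicative noise $\sigma_t(y)=h(t,y,X_t(y))$, provided the resulting field satisfies the stated bounds.

### 1.5 Outline & Contribution

Section 2 fixes the model. Section 3 constructs the estimator for known $\vartheta_2$ and $\varkappa$, and Section 4 removes this knowledge. Section 5 states the minimax rates. Section 6 contains the proofs. All results concern rates; we do not claim optimal constants or limit distributions.

## 2 Probabilistic structure and statistical model

The parameter $\vartheta=(\vartheta_0,\vartheta_1,\vartheta_2)$ lies in a compact set $\Theta\subset\mathbb R^2\times(0,\infty)$. The design is that of Theorem 4.2 in Bibinger and Trabs (2020).

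**Assumption 2.1 (Observations).** We observe the mild solution of (1) at $t_i=i/n$, $1\le i\le n$, and at $0<\delta=y_1<\dots<y_m=1-\delta$. The numbers $m(y_{j+1}-y_j)$ are bounded above and away from zero. Moreover, $m\to\infty$ and $m=\mathcal O(n^\rho)$ for some $\rho\in(0,1/2)$.

Fix a nonnegative $\varphi\in C_c^\infty((\delta,1-\delta))$ that is not identically zero, and a constant $L\ge2$.

**Assumption 2.2 (Volatility).** The field $\sigma$ is predictable and satisfies one of the following:

- (a) $\sup_{t,y}\mathbb E[\sigma_t^4(y)]\le L^2$;
- (b) $L^{-1}\le\sigma^2\le L$.

Condition (b) implies (a). Constants $c,C>0$ do not depend on $m$, $n$, $\vartheta\in\Theta$, on $\sigma$ within the class considered, or on the location indices. All bounds are meant for sufficiently large $m$.

Write $dB_t(y)=e^{-\varkappa y/2}dW_t(y)$ with a standard space-time white noise $W$, and put $\gamma=\vartheta_1^2/(4\vartheta_2)-\vartheta_0$. We rescale so that the sensors are at distance of order one:
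$$
x_j=my_j,\qquad h_j=x_{j+1}-x_j,\qquad \varepsilon=m^2/n,\qquad\mathcal D=[0,m^2]\times[0,m],
$$
$$
Y(s,x)=\sqrt m\,e^{\varkappa x/(2m)}X_{s/m^2}(x/m),\qquad\varsigma(s,x)=\sigma_{s/m^2}(x/m).
$$
The observation points become $(i\varepsilon,x_j)$, and $\varepsilon\le Cm^{-(1/\rho-2)}$.

The Green function of $\partial_s-\vartheta_2\partial_x^2+\gamma m^{-2}$ with Dirichlet conditions on $[0,m]$ is
$$
p(t;x',x)=e^{-\gamma t/m^2}\sum_{\nu\in\mathbb Z}\big(p_0(t,x-x'+2\nu m)-p_0(t,x+x'+2\nu m)\big).\tag{2}
$$
Here $p_0(t,z)=(4\pi\vartheta_2t)^{-1/2}e^{-z^2/(4\vartheta_2t)}$ for $t>0$, and $p_0=0$ for $t\le0$. Denoting the rescaled white noise again by $W$, we have
$$
Y(t,x')=M\big(p(t-\cdot\,;x',\cdot)\big),\qquad\text{where }M(w)=\int_{\mathcal D}w\,\varsigma\,dW.\tag{3}
$$

For a finite signed measure $\zeta$ on $\mathcal D$ let
$$
G\zeta(s,x)=\int p(t-s;x',x)\,\zeta(dt,dx').
$$
The operator $G$ inverts $\mathcal L=-\partial_s-\vartheta_2\partial_x^2+\gamma m^{-2}$ on functions that satisfy the Dirichlet conditions and vanish for $s>m^2$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure on $\mathcal D$.

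## 3 Estimation of the integrated volatility

Fix a smooth function $g$ supported in $[-1,1]$ such that
$$
\sum_{r\in\mathbb Z}g(s-r)=1,\qquad\|g^{(\nu)}\|_\infty\le C^{\nu+1}(\nu!)^{3/2}\quad(\nu\ge0).
$$
For example, normalize the Gevrey function $\exp(-(1/4-s^2)^{-2})\mathbf 1_{\{|s|<1/2\}}$ to have integral one and convolve it with $\mathbf 1_{[-1/2,1/2]}$. Put $g_r=g(\cdot-r)$.

Let $\Xi\subset(0,\infty)\times\mathbb R$ be a compact rectangle with nonempty interior that contains $\eta_0=(\vartheta_2,\varkappa)$ for all $\vartheta\in\Theta$. For a trial value $\eta=(a,k)\in\Xi$ define the commuting operators
$$
S_a(x)=\sum_{\nu\ge0}\frac{x^{2\nu+1}}{(2\nu+1)!}\Big(-\frac{\partial_s}a\Big)^\nu .
$$
For $2\le r\le m^2-2$ and $3\le j\le m-2$ set
$$
u_{r,j}(s,x)=\frac1{h_{j-1}h_j}\begin{cases}S_a(h_j)\,S_a(x-x_{j-1})\,g_r(s),&x_{j-1}\le x\le x_j,\\ S_a(h_{j-1})\,S_a(x_{j+1}-x)\,g_r(s),&x_j\le x\le x_{j+1},\\0,&\text{otherwise.}\end{cases}\tag{4}
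$$
Let $\Lambda_j$ be the piecewise linear hat function with $\Lambda_j(x_l)=\mathbf 1_{\{l=j\}}$.

**Lemma 3.1.** *The function $u_{r,j}$ is continuous and supported in $[r-1,r+1]\times[x_{j-1},x_{j+1}]$. Between sensors it is smooth, and its derivatives of any fixed order in $(s,x,a)$ are uniformly bounded. Moreover:*

1. *$(-\partial_s-a\partial_x^2)u_{r,j}=\sum_{l=j-1}^{j+1}F_{r,j,l}(s)\,\delta_{x_l}$, where $F_{r,j,l}(s)=a\big(\partial_xu_{r,j}(s,x_l-)-\partial_xu_{r,j}(s,x_l+)\big)$;*
2. *$\sum_{r=r_1}^{r_2}u_{r,j}(s,x)=\Lambda_j(x)$ for $r_1<s<r_2$;*
3. *$\int u_{r,j}=(h_{j-1}+h_j)/2$.*

We use the sources $F_{r,j,l}$ as filters for the data:
$$
T_{r,j}(\eta)=\sqrt m\,\varepsilon\sum_{i=1}^n\sum_{l=j-1}^{j+1}F_{r,j,l}(i\varepsilon)\,e^{ky_l/2}X_{t_i}(y_l),\qquad
T^{(q)}_{r,j}=\sum_{|r'-r|\le q,\ |j'-j|\le q}T_{r',j'} .
$$
At $\eta_0$, the statistic $T_{r,j}$ approximates $M(u_{r,j})$. The integrand of $T^{(3)}_{r,j}$ is approximately one on the support of $u_{r,j}$. Their product therefore estimates $\int u_{r,j}\varsigma^2$, and by Lemma 3.1(2) these integrals add up correctly. We define
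$$
\hat I(\eta;f)=\frac1{\sqrt a\,m^3}\sum_{r=5}^{m^2-5}\ \sum_{j:\,f(y_j)\neq0}f(y_j)\,T_{r,j}(\eta)\,T^{(3)}_{r,j}(\eta),\tag{5}
$$
and put $\widehat{IV}_0(\eta)=\hat I(\eta;\varphi)$ and $\hat J(\eta)=\hat I(\eta;\varphi e^{-k\,\cdot})$.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2(a),*
$$
\mathbb E\big[(\hat J(\eta_0)-J)^2\big]+\mathbb E\big[(\widehat{IV}_0(\eta_0)-IV_0)^2\big]\le Cm^{-3}.
$$

The volatility may vanish, jump in both variables, or depend on the past of the noise. The estimators do not use $\vartheta_0$.

## 4 Estimation with unknown parameters in the differential operator

At the true parameter, $T_{r,j}$ involves essentially only the noise near its own box, so it is almost uncorrelated with earlier statistics. At a wrong parameter its integrand has a tail reaching into the past. To leading order, this tail is even in space for an error in $\vartheta_2$ and odd for an error in $\varkappa$. Two instruments, one on each side, detect both errors.

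Let $c_0=\min_\Theta\sqrt{\vartheta_2}$. For integers $q$ and $R$, let $j_\pm$ be the index of a sensor closest to $x_j\pm c_0R$. Set
$$
\mathcal M_\pm(\eta,\eta')=\frac1{m^3}\sum_{r=2R^2}^{m^2-2}\ \sum_{j:\,\varphi(y_j)>0}T_{r,j}(\eta)\,T^{(q)}_{r-R^2,\,j_\pm}(\eta').
$$
Let $\hat\eta=(\hat\vartheta_2,\hat\varkappa)$ be a measurable minimizer over $\Xi$ of the continuous function
$$
\eta\mapsto\sup_{\eta'\in\Xi}\max_\pm|\mathcal M_\pm(\eta,\eta')| .
$$

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2(b), there are integers $q$ and $R$, depending only on $\Theta$, $\Xi$, $L$, $g$ and the design constants, such that*
$$
\mathbb E[(\hat\vartheta_2-\vartheta_2)^2]\le Cm^{-3},\qquad\mathbb E[(\hat\varkappa-\varkappa)^2]\le Cm^{-1},
$$
$$
\mathbb E|\hat J(\hat\eta)-J|\le Cm^{-3/2},\qquad\mathbb E|\widehat{IV}_0(\hat\eta)-IV_0|\le Cm^{-1/2}.
$$

## 5 Minimax rates

Fix $\alpha\in[(1+\rho)/2,1]$. Up to the endpoint, this is the sufficient time regularity given by Bibinger and Trabs (2020). For $\beta\ge0$ let $\mathcal F_\beta$ be the set of deterministic measurable $\sigma$ with
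$$
L^{-1}\le\sigma^2\le L,\qquad|\sigma_t^2(y)-\sigma_s^2(y)|\le L|t-s|^\alpha,\qquad\sup_t\|\sigma_t^2\|_{C^\beta([0,1])}\le L.
$$
Here $C^\beta$ is the usual Hölder space, and the last condition is dropped for $\beta=0$. For a target $\tau\in\{J,IV_0,\varkappa\}$ put
$$
\mathcal R(\tau)=\inf_{\hat\tau}\ \sup_{\vartheta\in\Theta,\ \sigma\in\mathcal F_\beta}\mathbb E|\hat\tau-\tau|,
$$
where the infimum is over all estimators.

**Theorem 5.1.** *Grant Assumption 2.1 and let $\beta\ge0$.*

1. *For every nonempty compact $\Theta$,*
$$\mathcal R(J)\asymp(mn)^{-1/2}+m^{-\max(\beta,3/2)}.$$
*If $\Theta$ is a single point, the same holds for $\mathcal R(IV_0)$.*
2. *If $\Theta$ has nonempty interior, then*
$$\mathcal R(\varkappa)\asymp\mathcal R(IV_0)\asymp m^{-1/2}.$$
*These two lower bounds already hold for volatilities of the form $\sigma_t^2(y)=e^{\lambda y}$ with unknown $\lambda$ near zero.*

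For $m\asymp n^\rho$, the rate $\sqrt{mn}$ is thus attainable for $J$ exactly when $\beta\ge(1+\rho)/(2\rho)$. For $\beta>3/2$, a weighted sum of realized volatilities is rate-optimal. For $\beta\le3/2$, the estimator of Theorem 4.1 is.

Part 2 locates the source of the fast rate for $\varkappa$ under a volatility that depends only on time. That rate comes from the factor $e^{-\varkappa y}$ in the noise intensity. Once $\sigma$ can absorb this factor, $\varkappa$ must be inferred from the transport term, and the information per sensor stays bounded however large $n$ is.

## 6 Proofs

### 6.1 Proof of Lemma 3.1 and auxiliary results

*Proof of Lemma 3.1.* Take $i$ derivatives in $s$ and any fixed number of derivatives in $x$ and $a$. The double series in (4) is then dominated by
$$
\sum_{\nu,\nu'\ge0}\frac{C^{\nu+\nu'+1}\big((\nu+\nu'+i)!\big)^{3/2}}{(2\nu)!\,(2\nu')!}.
$$
This is finite because $(\nu+\nu'+i)!\le3^{\nu+\nu'+i}\nu!\,\nu'!\,i!$ and $(2\nu)!\ge(\nu!)^2$. Hence we may differentiate termwise, which gives $a\partial_x^2S_a(x)=-\partial_sS_a(x)$.

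Since $S_a(0)=0$ and the operators commute, $u_{r,j}$ is continuous. This proves part 1. The term $\nu=\nu'=0$ equals $g_r(s)\Lambda_j(x)$, and every other term contains a derivative of $g_r$. These derivatives sum to zero in part 2 and integrate to zero in part 3. Finally, $\int g=1$. ∎

**Lemma 6.1.** *Under Assumption 2.2(a), $\mathbb E[M(w)^4]\le C\|w\|_2^4$. Let $(w_i)$ and $(v_i)$ be finite families in $L^2(\mathcal D)$ such that at most $K$ of the $w_i$ are nonzero at any point. Then*
$$
\mathbb E\Big[\Big(\sum_iM(w_i)M(v_i)-\int\sum_iw_iv_i\,\varsigma^2\Big)^2\Big]\le CK\sum_i\|w_i\|_2^2\|v_i\|_2^2 .
$$

*Proof.* The first claim follows from the Burkholder–Davis–Gundy and Minkowski inequalities. Put $A(z,z')=\sum_i\big(w_i(z)v_i(z')+v_i(z)w_i(z')\big)$. By Itô's product formula, the difference in the second claim equals $\int N\varsigma\,dW$, where
$$
N(s,x)=M\big(A((s,x),\cdot)\mathbf 1_{[0,s)\times[0,m]}\big).
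$$
Its second moment is $\int\mathbb E[N^2\varsigma^2]$. By the Cauchy–Schwarz inequality and the first claim, this is at most $C\iint A^2$. The overlap condition gives $\iint A^2\le4K\sum_i\|w_i\|_2^2\|v_i\|_2^2$. ∎

For $F\in C_c^\infty((0,m^2))$ define the sampling error at sensor $l$ by
$$
e_l[F](s,x)=\varepsilon\sum_iF(i\varepsilon)\,p(i\varepsilon-s;x_l,x)-\int F(t)\,p(t-s;x_l,x)\,dt .
$$
Fix an integer $N\ge2$ with $N(1/\rho-2)\ge12$, so that $m^2\varepsilon^N\le Cm^{-10}$.

**Lemma 6.2.** *For each fixed $c>0$ we have $|e_l[F]|\le Cm^{-10}\|F\|_{C^N}$ at all points whose distance from $\operatorname{supp}F\times\{x_l\}$ is at least $c$. If $F$ is supported in an interval of length $2$, then $\|e_l[F]\|_1+\|e_l[F]\|_2\le C\|F\|_{C^N}$.*

*Proof.* By (2), $p(t;x_l,x)$ is smooth on $\{|t|+|x-x_l|\ge c,\ t\le m^2\}$, and its time derivatives up to order $N$ are uniformly bounded there. At the points in question, $f(t)=F(t)p(t-s;x_l,x)$ is therefore smooth and compactly supported. The Euler–Maclaurin bound
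$$
\Big|\varepsilon\sum_if(i\varepsilon)-\int f\Big|\le C\varepsilon^N\int|f^{(N)}|
$$
gives the first claim.

For the second claim it remains to consider points within distance one of $\operatorname{supp}F\times\{x_l\}$. They form a set of bounded area. Let $s^+$ be the first multiple of $\varepsilon$ after $s$. Since $0\le p(t;x_l,x)\le Cp_0(t,x-x_l)\le Ct^{-1/2}$, on this set
$$
|e_l[F](s,x)|\le C\|F\|_\infty\big(1+\varepsilon\,p_0(s^+-s,x-x_l)\big).
$$
The square of the last summand has integral at most $C\varepsilon^2\varepsilon^{-1}\int_0^\varepsilon t^{-1/2}dt\le C$. ∎

Put $b=(k-\varkappa)/(2m)$, so that $|b|\le C/m$. Define the boxes
$$
P^{(q)}_{r,j}=(r-q+1,r+q-1)\times(x_{j-q+1},x_{j+q-1}),\qquad B_{r,j}=P^{(3)}_{r,j}.
$$

**Lemma 6.3.** *We have $T_{r,j}(\eta)=M(w_{r,j}(\eta))$, where, with $\tilde u=e^{bx}u_{r,j}$,*
$$
w_{r,j}=\tilde u+e_{r,j}+(\vartheta_2-a)\,G\partial_x^2\tilde u+2ab\,G\partial_x\tilde u+w'_{r,j}.\tag{6}
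$$

1. *The functions $\tilde u$, $e_{r,j}$, $G\partial_x\tilde u$ and $G\partial_x^2\tilde u$ are bounded in $L^2$. Outside $B_{r,j}$ we have $|e_{r,j}|\le Cm^{-10}$. Also $\|w'_{r,j}\|_2\le Cm^{-3/2}$. The same bounds hold for derivatives in $\eta$ of order at most three.*
2. *The function $m\,\partial_k(e^{-ky_j/2}w_{r,j})$ and its derivatives in $\eta$ of order at most two are bounded in $L^2$.*
3. *At $\eta=\eta_0$ put $v_{r,j}=u_{r,j}+e_{r,j}\mathbf 1_{B_{r,j}}$, and define $v^{(q)}_{r,j}$ by summation as for $T^{(q)}_{r,j}$. Then $\|w_{r,j}(\eta_0)-v_{r,j}\|_2\le Cm^{-3/2}$. For fixed $q\ge3$ we have $v^{(q)}_{r,j}=1+\mathcal O(m^{-10})$ on $P^{(q)}_{r,j}$.*

*Proof.* We have $T_{r,j}=\varepsilon\sum_{i,l}F_{r,j,l}(i\varepsilon)e^{bx_l}Y(i\varepsilon,x_l)$. By (3) and Lemma 3.1(1), its integrand is
$$
w_{r,j}=G\big(e^{bx}(-\partial_s-a\partial_x^2)u_{r,j}\big)+e_{r,j},\qquad e_{r,j}=\sum_le^{bx_l}e_l[F_{r,j,l}].
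$$
Moreover,
$$
e^{bx}(-\partial_s-a\partial_x^2)u_{r,j}=\mathcal L\tilde u+(\vartheta_2-a)\partial_x^2\tilde u+2ab\,\partial_x\tilde u-(ab^2+\gamma m^{-2})\tilde u .
$$
Since $G\mathcal L\tilde u=\tilde u$, this proves (6) with $w'_{r,j}=-(ab^2+\gamma m^{-2})G\tilde u$.

*Part 1.* The bounds on $e_{r,j}$ follow from Lemma 6.2. From $\|p(t-\cdot\,;x',\cdot)\|_2^2\le C\int_0^{m^2}t^{-1/2}dt\le Cm$ we get $\|G\tilde u\|_2\le C\sqrt m$, which bounds $w'_{r,j}$.

Let $\mu_\nu=\pi\nu/m$. For $\psi\in L^2([0,m])$, the $\nu$-th sine coefficient of $\partial_x\psi$ is $-\mu_\nu$ times the $\nu$-th cosine coefficient of $\psi$. Since $\int_0^{m^2}\mu_\nu^2e^{-2(\vartheta_2\mu_\nu^2+\gamma m^{-2})t}dt\le C$, Parseval's identity and Minkowski's inequality give, for functions $\psi$ on $\mathcal D$,
$$
\|G\partial_x\psi\|_2\le C\int\|\psi(t,\cdot)\|_{L^2([0,m])}\,dt .
$$
Apply this to $\psi=\tilde u$ and $\psi=\partial_x\tilde u$. Derivatives in $\eta$ preserve the supports and the uniform bounds used here.

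*Part 2.* We have $e^{-ky_j/2}=e^{-\varkappa y_j/2}e^{-bx_j}$ and $m\partial_k=\frac12\partial_b$. The factor $e^{-bx_j}$ turns $e^{bx}$ into $e^{b(x-x_j)}$, whose derivatives in $b$ are bounded on the support of $u_{r,j}$. Differentiating the coefficients $2ab$ and $ab^2$ in $b$ gives $\mathcal O(1)$ and $\mathcal O(1/m)$. The estimates of part 1 now apply.

*Part 3.* The first claim follows from (6) and part 1. By Lemma 3.1(2), the sum of the $u_{r',j'}$ in $v^{(q)}_{r,j}$ equals one on $P^{(q+1)}_{r,j}$. The summed sources therefore vanish on that open set. Since $e_l[F]$ is linear in $F$, Lemma 6.2 shows that the sum of the $e_{r',j'}$ is $\mathcal O(m^{-10})$ on $P^{(q)}_{r,j}$. The truncations change this sum by $\mathcal O(m^{-10})$. ∎

### 6.2 Proof of Theorem 3.2

Let $f$ be $\varphi$ or $\varphi e^{-\varkappa\,\cdot}$. The sum (5) has $\mathcal O(m^3)$ terms. By Lemmas 6.1 and 6.3, replacing $T_{r,j}$ and $T^{(3)}_{r,j}$ by $M(v_{r,j})$ and $M(v^{(3)}_{r,j})$ changes each term by $\mathcal O(m^{-3/2})$ in $L^2(\mathbb P)$. The boxes $B_{r,j}$ have bounded overlap, so Lemma 6.1 gives
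$$
\sqrt{\vartheta_2}\,\hat I(\eta_0;f)=m^{-3}\int U\varsigma^2+\mathcal O_{L^2}(m^{-3/2}),\qquad U=\sum_{r,j}f(y_j)\,v_{r,j}\,v^{(3)}_{r,j}.
$$
We have $m^{-3}\int f(x/m)\varsigma^2=\iint f\sigma^2$. By Minkowski's inequality and Assumption 2.2(a), it thus suffices to prove
$$
\|U-f(\cdot/m)\|_1\le Cm.\tag{7}
$$

The function $v_{r,j}$ vanishes outside $B_{r,j}$, and $v^{(3)}_{r,j}=1+\mathcal O(m^{-10})$ on this box. Up to an error $\mathcal O(m^{-4})$ in $L^1$, the function $U$ therefore equals
$$
\sum_{r,j}f(y_j)u_{r,j}+\sum_le_l[\Phi_l],\qquad\Phi_l=\sum_{r,j}f(y_j)F_{r,j,l}.
$$

For $5<s<m^2-5$, the first sum is the piecewise linear interpolant of $f(\cdot/m)$, which has error $\mathcal O(m^{-2})$. The sum is bounded on the rest of $\mathcal D$, a set of area $10m$. Its $L^1$-distance from $f(\cdot/m)$ is thus $\mathcal O(m)$.

For the second sum, note that $\|\Phi_l\|_{C^N}\le C$. For $5<s<m^2-5$, the function $\Phi_l$ is constant and equals $-\vartheta_2$ times the jump in slope of the interpolant at $x_l$. This jump is $\mathcal O(m^{-2})$. Writing $\Phi_l=\sum_r\Phi_lg_r$ and applying Lemma 6.2 to each piece gives
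$$
\|e_l[\Phi_l]\|_1\le C(1+m^2\cdot m^{-2})\le C.
$$
Summation over $l$ proves (7). ∎

### 6.3 Proof of Theorem 4.1

For a random $C^2$ function $Z$ on $\Xi$, the Sobolev embedding gives
$$
\mathbb E\sup_\Xi Z^2\le C\max_{|i|\le2}\ \sup_\Xi\ \mathbb E[(\partial^iZ)^2].\tag{8}
$$
We take $R^2\ge q+3$.

*Step 1: the true parameter.* The integrand of $T^{(q)}_{r-R^2,j_\pm}(\eta')$ vanishes for $s\ge r-R^2+q+1$. Its product with $v_{r,j}$ is therefore zero. Replace $T_{r,j}(\eta_0)$ by $M(v_{r,j})$ and apply Lemma 6.1. This shows that $\mathcal M_\pm(\eta_0,\eta')=\mathcal O_{L^2}(m^{-3/2})$, and likewise for its derivatives in $\eta'$. By (8),
$$
\sup_{\eta'}|\mathcal M_\pm(\eta_0,\eta')|=\mathcal O_{L^2}(m^{-3/2}).\tag{9}
$$

*Step 2: a general parameter.* Write $V_\pm=v^{(q)}_{r-R^2,j_\pm}$. As $(r,j)$ varies, these functions have bounded overlap. For $R$ large in terms of $q$, they vanish on $B_{r,j}$. We replace $T^{(q)}_{r-R^2,j_\pm}(\eta_0)$ by $M(V_\pm)$, apply Lemma 6.1 and insert (6). This yields
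$$
\mathcal M_\pm(\eta,\eta_0)=(\vartheta_2-a)D_{2,\pm}+2ab\,D_{1,\pm}+Z_\pm(\eta),\qquad D_{d,\pm}=\frac1{m^3}\sum_{r,j}\int(G\partial_x^d\tilde u)\,V_\pm\,\varsigma^2 .\tag{10}
$$
The remainder $Z_\pm$ consists of the replacement error, the fluctuation from Lemma 6.1, and the integrals of $(e_{r,j}+w'_{r,j})V_\pm\varsigma^2$. By Lemma 6.3(1), each of these is $\mathcal O_{L^2}(m^{-3/2})$, together with its derivatives. So (8) gives $\sup_\eta|Z_\pm|=\mathcal O_{L^2}(m^{-3/2})$.

*Step 3: signs.* Integration by parts gives
$$
G\partial_x^d\tilde u(s,x)=(-1)^d\int\tilde u(t,x')\,\partial_{x'}^dp(t-s;x',x)\,dt\,dx' .
$$
For $(s,x)\in\operatorname{supp}V_\pm$ and $(t,x')\in\operatorname{supp}\tilde u$, we have $t-s=R^2+\mathcal O(q)$ and $x-x'=\pm c_0R+\mathcal O(q)$. For fixed $q$ and $R$, formula (2) shows that $p$ and its spatial derivatives converge there to those of $p_0(t-s,x-x')$ as $m\to\infty$. By scaling, uniformly on $\operatorname{supp}V_\pm$,
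$$
R^{d+1}G\partial_x^d\tilde u=\partial_z^dp_0(1,\pm c_0)\int\tilde u+\mathcal O(q/R)+o(1).
$$

By Lemma 3.1(3), $c\le\int\tilde u\le C$. The number $\partial_zp_0(1,\pm c_0)$ has sign $\mp$. The number $\partial_z^2p_0(1,\pm c_0)$ is negative, because $c_0^2\le\vartheta_2$. Both are bounded away from zero on $\Theta$. Hence, once $R/q$ and then $m$ are large, the left-hand side has the corresponding sign. Its modulus lies in an interval $[c_1,C_1]\subset(0,\infty)$ that does not depend on $q$.

By Lemma 6.3(3), $V_\pm\ge1/2$ on a box of area at least $cq^2$. Only $\mathcal O(q)$ of its summands are nonzero outside this box, so the integral of $|V_\pm|$ over the complement is at most $Cq$. Since $L^{-1}\le\varsigma^2\le L$, the box dominates if $q$ is large. Fix such a $q$, and then $R$.

The number of terms in (10) is of order $m^3$. We conclude that, pathwise and for all $\eta\in\Xi$,
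$$
D_{2,+}\le-c,\qquad D_{2,-}\le-c,\qquad D_{1,+}\le-c,\qquad D_{1,-}\ge c .
$$
For one of the two choices $\pm$, the two leading terms in (10) have the same sign. Therefore
$$
\max_\pm|\mathcal M_\pm(\eta,\eta_0)|\ge c\big(|a-\vartheta_2|+|k-\varkappa|/m\big)-\max_\pm\sup_\Xi|Z_\pm| .
$$
Together with (9) and the definition of $\hat\eta$, this proves
$$
|\hat\vartheta_2-\vartheta_2|+|\hat\varkappa-\varkappa|/m=\mathcal O_{L^2}(m^{-3/2}).\tag{11}
$$

*Step 4: plug-in.* By Lemmas 6.1 and 6.3(1) and by (8), the suprema over $\Xi$ of $|\partial_a\hat J|$ and $|\nabla\widehat{IV}_0|$ are bounded in $L^2(\mathbb P)$. Each product in $\hat J$ can be written as
$$
e^{-ky_j}T_{r,j}T_{r',j'}=e^{k(y_{j'}-y_j)/2}\,\big(e^{-ky_j/2}T_{r,j}\big)\big(e^{-ky_{j'}/2}T_{r',j'}\big),
$$
where $|y_{j'}-y_j|\le C/m$. Lemma 6.3(2) and (8) show that $\sup_\Xi m|\partial_k\hat J|$ is also bounded in $L^2(\mathbb P)$. The remaining claims follow from (11), the mean value theorem, the Cauchy–Schwarz inequality and Theorem 3.2. ∎

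### 6.4 Proof of the upper bounds in Theorem 5.1

For known $\vartheta$, the target $IV_0$ is $J$ with weight $\varphi e^{\varkappa\,\cdot}$, so it needs no separate treatment in part 1. In view of Theorem 4.1, only $J$ with $\beta>3/2$ remains.

We work in the original coordinates. Put $\Delta=1/n$ and $\Delta_iX=X_{t_i}-X_{t_{i-1}}$, and let
$$
RV(y)=\sqrt{\pi\Delta}\sum_{i=1}^n(\Delta_iX)^2(y),\qquad H(y)=\frac{e^{-\varkappa y}}{\sqrt{\vartheta_2}}\int_0^1\sigma_t^2(y)\,dt .
$$
Integrating $\varphi$ against piecewise Lagrange interpolants of degree $\lceil\beta\rceil$ on neighbouring sensors gives weights $|c_j|\le C/m$ with
$$
\sum_jc_jH(y_j)=J+\mathcal O(m^{-\beta}).
$$
The estimator is $\sum_jc_jRV(y_j)$. It does not involve $\vartheta$.

*Bias.* Fix $y\in[\delta,1-\delta]$. Let $\bar p(t,z)$ be the Dirichlet Green function of $\partial_t-\vartheta_2\partial_y^2+\gamma$ between $y$ and $y+z$. Put $\Gamma(t,z)=\bar p(t,z)-\bar p(t-\Delta,z)$, and define $\Gamma_0$ in the same way from $p_0$. Then
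$$
e^{\varkappa y}\,\mathbb E[(\Delta_iX)^2(y)]=\int_0^{t_i}\!\int_{-y}^{1-y}\Gamma^2(t,z)\,\sigma^2_{t_i-t}(y+z)\,dz\,dt .
$$

Direct calculation gives $\int_0^\infty\!\int_{\mathbb R}\Gamma_0^2=\sqrt{\Delta/(\pi\vartheta_2)}$, and $|\Gamma_0(t,z)|\le C\Delta t^{-3/2}e^{-cz^2/t}$ for $t\ge2\Delta$. By the method of images, $\partial_t(\bar p-p_0)(t,\cdot)$ has $L^2$-norm at most $Ct^{-1/4}$ on $[-y,1-y]$. So $\Gamma-\Gamma_0$ has $L^2$-norm $\mathcal O(\Delta)$ on the region of integration, and replacing $\Gamma$ by $\Gamma_0$ costs $\mathcal O(\Delta^{5/4})$.

The regions $\{|z|>\delta\}$ and $\{t>t_i\}$ contribute $\mathcal O(\Delta^2)$ and $\mathcal O(\Delta^{1/2}i^{-3/2})$ to $\iint\Gamma_0^2$. For $|z|\le\delta$,
$$
\sigma^2_{t_i-t}(y+z)=\sigma^2_{t_i}(y)+z\,\partial_y\sigma^2_{t_i}(y)+\mathcal O(t^\alpha+|z|^{3/2}).
$$
The linear term integrates to zero because $\Gamma_0$ is even in $z$. By scaling, the remainder contributes $\mathcal O(\Delta^{1/2+\alpha}+\Delta^{5/4})$. Summing over $i$ gives
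$$
\mathbb E[RV(y)]-H(y)=\mathcal O(n^{-\alpha}+n^{-3/4})=\mathcal O((mn)^{-1/2}).
$$

*Variance.* Let $\Sigma$ be the covariance matrix of the Gaussian vector $(e^{\varkappa y_j/2}\Delta_iX(y_j))_{i,j}$. We claim that $\|\Sigma\|_{\rm op}\le Cn^{-1/2}$. By the Itô isometry it suffices to treat $\sigma\equiv1$.

The sine coefficients of $e^{\varkappa y/2}X$ are then independent Ornstein–Uhlenbeck processes. On the time grid, the $\nu$-th one is autoregressive with coefficient $\varrho=e^{-(\vartheta_2\pi^2\nu^2+\gamma)\Delta}$ and innovation variance at most $C/(n+\nu^2)$. The linear map from innovations to increments has norm at most $1+|1-\varrho|\sum_{l<n}\varrho^l\le C$. Hence $\|\Sigma\|_{\rm op}$ is at most $C$ times the norm of the matrix with entries
$$
\sum_{\nu\ge1}\frac{\sin(\pi\nu y_j)\sin(\pi\nu y_l)}{n+\nu^2}.
$$
Up to a constant factor, this is the Dirichlet Green function of $\pi^2n-\partial_y^2$. It lies between $0$ and $Cn^{-1/2}e^{-\pi\sqrt n|y_j-y_l|}$. Since $m\le C\sqrt n$, the row sums are $\mathcal O(n^{-1/2})$, which proves the claim.

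Writing $\|\cdot\|_F$ for the Frobenius norm, we obtain
$$
\operatorname{Var}\Big(\sum_jc_jRV(y_j)\Big)\le\frac C{m^2n}\|\Sigma\|_F^2\le\frac C{m^2n}\,mn\,\|\Sigma\|_{\rm op}^2\le\frac C{mn}.\qquad∎
$$

### 6.5 Proof of the lower bounds in Theorem 5.1

We return to the rescaled coordinates. Let $\mathcal H\subset L^2(\mathcal D)$ consist of the functions $G\zeta$, where $\zeta$ is a linear combination of point masses at the observation points. Since $\mathcal LG\zeta=\zeta$, this space has dimension $mn$.

Choose an orthonormal basis $f_i=G\zeta_i$. The data are equivalent to the vector $(\int Yd\zeta_i)_i=(M(f_i))_i$, which is standard normal if $\sigma\equiv1$. For symmetric $Q$ with $\|Q\|_F\le1/2$,
$$
\mathrm{KL}\big(\mathcal N(0,I+Q)\,\|\,\mathcal N(0,I)\big)\le\tfrac12\|Q\|_F^2 .
$$
By Le Cam's two-point method (Tsybakov, 2009, Theorem 2.2), any alternative with covariance $I+Q$ and $\|Q\|_F\le1/2$ bounds the risk below by a constant times the change in the target.

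Let $\omega(x)=\min\big(1,\operatorname{dist}(x,\{0,x_1,\dots,x_m,m\})\big)$.

**Lemma 6.4.** *For bounded $\psi$, the matrix $Q_\psi=(\int\psi f_if_{i'})_{i,i'}$ satisfies*
$$
\|Q_\psi\|_F^2\le\min\Big(mn\|\psi\|_\infty^2,\ C\int_{\mathcal D}\psi^2\omega^{-3}\Big).
$$

*Proof.* Bessel's inequality gives $\|Q_\psi\|_F^2\le\int\psi^2\sum_if_i^2$, and hence the first bound.

Every $u\in\mathcal H$, extended by zero to $s>m^2$, solves $\mathcal Lu=0$ off the lines $x=x_l$. Reverse time, remove the zero-order term by an exponential factor, and apply the interior estimate for the heat equation (Evans, 2010, Section 2.3.3). With $\omega=\omega(x)$ this gives
$$
u(s,x)^2\le C\omega^{-3}\int_s^{s+\omega^2}\!\!\int_{x-\omega}^{x+\omega}u^2\le C\omega^{-3}\|u\|_2^2.\tag{12}
$$
Since $\sum_if_i(z)^2=\sup\{u(z)^2:u\in\mathcal H,\ \|u\|_2=1\}$, the second bound follows. ∎

*Proof of the lower bound in part 1.* Fix $\vartheta\in\Theta$ and compare $\varsigma^2=1$ with $\varsigma^2=1+\psi$, so that $Q=Q_\psi$. The constant $\psi=c(mn)^{-1/2}$ gives the lower bound $(mn)^{-1/2}$.

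Next take a nonzero $\psi_0\ge0$ in $C_c^\infty((1/4,3/4))$, and put
$$
\psi(x)=c\,m^{-\max(\beta,3/2)}\sum_{j<m}\psi_0\big((x-x_j)/h_j\big).
$$
For small $c$, the corresponding $\sigma$ belongs to $\mathcal F_\beta$. On the support of $\psi$, the function $\omega$ is bounded away from zero. Lemma 6.4 therefore gives $\|Q_\psi\|_F^2\le Cm^3\|\psi\|_\infty^2\le Cc^2$. The two values of $J$ differ by at least a constant times $m^{-\max(\beta,3/2)}$. ∎

*Proof of the lower bounds in part 2.*

*Step 1: the hypotheses.* Take an interior point $\vartheta$ of $\Theta$ and $\sigma\equiv1$. Let $\lambda=c/\sqrt m$ with $c$ small. The alternative has the same $\vartheta_2$ and $\gamma$, curvature $\varkappa+\lambda$, and $\sigma^2=e^{\lambda y}$. It is admissible for large $m$, and it changes both targets by an amount of order $\lambda$.

Put $b=\lambda/(2m)$ and $\chi_0(x)=e^{-bx}$. Consider the statistic that equals $\int Yd\zeta$ under the first hypothesis, and let $u=G\zeta$. Under the alternative, this statistic is the Wiener integral of
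$$
Au=\chi_0^{-1}G(\chi_0\zeta).
$$
Thus $Q$ is the matrix of $A^*A-I$ on $\mathcal H$. Since $bm^{3/2}=c/2$, it suffices to show
$$
\|Q\|_F\le Cbm^{3/2}.\tag{13}
$$

*Step 2: two formulas for a remainder.* Let $c_2\in(0,1/4]$ be a constant with $4c_2\le\min_jh_j$. Using smooth cutoffs, choose a function $\chi$ such that:

- $\chi=\chi_0(x_l)$ on $[x_l-c_2,x_l+c_2]$ for each $l$;
- $\chi=\chi_0$ at distance at least $2c_2$ from the sensors;
- $|\chi-\chi_0|+|\chi'|+|\chi''|\le Cb$.

Then $\chi\zeta=\chi_0\zeta$. Put $Ku=G(\chi_0\zeta)-\chi u$. The product rule for $\mathcal L$, applied once to $\chi u$ and once to $\chi_0u$, gives
$$
Ku=\vartheta_2G(2\chi'\partial_xu+\chi''u),\tag{14}
$$
$$
Ku=(\chi_0-\chi)u+2\vartheta_2G\partial_x(\chi_0'u)-\vartheta_2G(\chi_0''u).\tag{15}
$$

Since $\chi'$ vanishes near the sensors, we may test $\mathcal Lu=0$ against $\chi'^2u$. The time derivative contributes a nonnegative term at $s=0$, so
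$$
\vartheta_2\|\chi'\partial_xu\|_2^2\le2\vartheta_2\|\chi'\partial_xu\|_2\|\chi''u\|_2+|\gamma|m^{-2}\|\chi'u\|_2^2 .
$$
Hence the argument of $G$ in (14) has norm at most $Cb\|u\|_2$.

*Step 3: the Hilbert–Schmidt norm of $K$.* In the basis $\sin(\mu_\nu x)$, the operator $G$ is diagonal with time kernels $e^{-(\vartheta_2\mu_\nu^2+\gamma m^{-2})(t-s)}\mathbf 1_{\{s<t\}}$. The $\nu$-th kernel has squared $L^2$-norm at most $Cm^2/\mu_\nu^2$.

Let $\Pi$ be the orthogonal projection onto the span of the functions $\mathbf 1_{[i-1,i)}(s)\sin(\mu_\nu x)$ with $1\le i\le m^2$ and $1\le\nu\le m$. Then
$$
\|\Pi\|_{HS}^2=m^3,\qquad\|\Pi G\partial_x\|_{HS}^2\le Cm^3,\qquad\|G\|_{HS}^2\le Cm^4,\qquad\|(I-\Pi)G\|_{HS}^2\le Cm^3 .
$$
Only the last bound needs comment. The modes $\nu>m$ contribute $\sum_{\nu>m}Cm^4/\nu^2\le Cm^3$. For $\nu\le m$ and fixed $t$, the kernel has bounded total variation in $s$. Its squared $L^2$-distance from the step functions is therefore bounded. Integrating over $t$ and summing over $\nu\le m$ gives $Cm^3$.

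Use (14) for $(I-\Pi)K$ and (15) for $\Pi K$. This yields
$$
\|K\|_{HS}\le C(bm^{3/2}+b^2m^2)\le Cbm^{3/2}.
$$
Since $Au=(\chi/\chi_0)u+\chi_0^{-1}Ku$, we obtain
$$
\|Q-Q_\psi\|_F\le Cbm^{3/2},\qquad\text{where }\psi=(\chi/\chi_0)^2-1 .
$$

*Step 4: symmetry at the sensors.* Let $\mathcal S\subset\mathcal D$ be the union of the strips $\{|x-x_l|<c_2\}$. On the $l$-th strip, $\psi=e^{2b(x-x_l)}-1$. Let $\psi_1$ equal $2b(x-x_l)$ on that strip and zero outside $\mathcal S$. Then $|\psi-\psi_1|\le Cb\omega^2$, and Lemma 6.4 gives $\|Q_{\psi-\psi_1}\|_F\le Cbm^{3/2}$.

For $u\in\mathcal H$, let $Ou$ and $Eu$ in $L^2(\mathcal S)$ be its odd and even parts about the centre of each strip. Both maps are contractions. Since $\psi_1$ is odd,
$$
\int\psi_1uv=\langle\psi_1Ou,Ev\rangle+\langle\psi_1Eu,Ov\rangle\qquad(u,v\in\mathcal H).
$$
The point sources at $x_l$ cancel in the odd part. That part therefore solves the homogeneous equation on the whole strip $\{|x-x_l|<4c_2\}$, including the line $x=x_l$.

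The estimate (12) now gives $\sum_i(Of_i)^2\le C$ on $\mathcal S$, so $\|O\|_{HS}^2\le Cm^3$. Consequently
$$
\|Q_{\psi_1}\|_F\le2\|\psi_1\|_\infty\|O\|_{HS}\le Cbm^{3/2}.
$$
This proves (13) and completes the proof of Theorem 5.1. ∎
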